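# Approximate Value Iteration for Sampled Control-Affine Systems: A Sharp Logarithmic Error Threshold for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how large the errors of approximate value iteration can be before the final policy fails to stabilize the system. The error at each iteration is bounded by a fraction $c$ of the state cost. For a system sampled with period $\Delta$, the existing guarantees under this error model need either a convergence test, which may never be passed, or $c=O(\Delta)$. For control-affine systems with a smooth value function and Lipschitz critics, it is proved that the test can be dropped if $c$ stays a fixed factor below $1/(2\ln^2(1/\Delta))$ and $\Delta$ is small. For systems in a normal form of relative degree $\nu$, no regularity of the critics is needed, and the threshold is $1/(2\nu^2\ln^2(1/\Delta))$. Both constants are sharp. The actor error may be of first order in the state, rather than second order, and a region of attraction and a bound on the closed-loop cost are obtained.

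## I. Introduction

Value iteration (VI) is a basic learning scheme of approximate dynamic programming. For nonlinear systems, each iterate is stored in a function approximator, the *critic*, and the final policy is stored in a second one, the *actor*. The resulting scheme is called approximate VI (AVI). Its errors accumulate, and for an undiscounted cost the first concern is whether the final policy is stabilizing.

Heydari [1] studied critic errors bounded by $cU(x,0)$, where $U$ is the stage cost and $c<1$. He showed that the critics $\hat V^i$ stay between the value iterates of two perturbed problems. His stability theorem [1, Thm. 4] provides a region of attraction (ROA) if the run passes the test $|\hat V^{i+1}-\hat V^i|\le\delta$ and the actor error $\mu$ satisfies

$$|\mu(x)|<\frac{(1-c)U(x,0)-\delta(x)}{L_U+L_V},\qquad x\ne0, \tag{1}$$

where $L_U$ and $L_V$ are Lipschitz constants. This leaves two difficulties. Persistent errors can prevent the test from being passed. Also, for a quadratic cost, (1) forces $\mu(x)=O(|x|^2)$, so the actor must reproduce the linear part of the policy exactly.

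The test was removed in [2, Thm. 2] for AVI initiated from an admissible policy whose cost is at most $\gamma U(x,0)$, under the condition

$$c<1+2\gamma-\sqrt{4\gamma^2+4\gamma}\approx 1/(4\gamma).$$

For a system sampled with period $\Delta$, such as the orbital maneuver problem in [1], $\gamma$ is at least of order $1/\Delta$. The condition then requires $c=O(\Delta)$. Among other results, [3] proves local practical stability of AVI under stabilizability and detectability, [4] analyzes stopping criteria for exact VI, and [5] certifies a trained critic through its Hamilton–Jacobi–Bellman (HJB) residual. The degradation of value-based learning at small time steps is discussed in [6].

The present study keeps the algorithm and the error model of [1]. For sampled control-affine systems with a smooth value function, it replaces both the test and (1) by

$$\nu\sqrt{2c}\,\ln(1/\Delta)+b\le\bar\theta<1. \tag{2}$$

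Here $b$ measures the actor error relative to the square root of the state cost, and $\nu=1$ for Lipschitz critics. The tolerated critic error thus grows from order $\Delta$ to order $1/\ln^2(1/\Delta)$. The number $1$ in (2) cannot be increased. An example shows that, if the system is not affine in the control, errors with $c=O(\Delta)$ can already destroy stability.

The closest precedent for the logarithm comes from outside this literature. Khanin, Khmelev, and Sobolevskii [7] showed that, for a particle with quadratic kinetic energy in a time-dependent potential that is bounded together with its gradient, the velocity of an action minimizer over a time $T$ can grow like $\ln T$ and no faster. That mechanism corresponds to the single integrator here. The analysis below treats underactuated nonlinear systems, finds the exact constant for each relative degree, and derives the closed-loop consequences. It also uses the induction of Lincoln and Rantzer [8], Campanato's idea of comparing with polynomials at every scale [9], and the recursive residuals of least squares [10].

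Sections II and III state the problem and the algorithm. Section IV contains the analyses, Section V gives examples, and Section VI concludes. The longer proofs are in the appendix.

## II. Optimal Control Problem

The dynamics and the cost function are

$$x_{k+1}=f(x_k,u_k):=x_k+\Delta\big(F(x_k)+g(x_k)u_k\big), \tag{3}$$

$$J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u):=\Delta\big(q(x)+|u|^2\big),$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $|\cdot|$ is the Euclidean norm. A control penalty $u^TRu$ with $R>0$ reduces to this form by rescaling $u$.

Let $\Omega$ be a closed domain of interest. The cost of a policy $h$ is denoted by $V_h$, and the infimum of $J$ over trajectories in $\Omega$ by $V^*$. Set $L:=\ln(1/\Delta)$.

**Assumption 1.** The maps $F$ and $g$ are Lipschitz, $g$ is bounded, and $F(0)=0$. The functions $q,\mathcal V:\mathbb R^n\to\mathbb R_+$ have Lipschitz gradients, vanish at the origin, and are bounded below by positive multiples of $|x|^2$. With $\kappa:=-\frac12g^T\nabla\mathcal V$, the continuous-time HJB equation holds in $\Omega$, that is,

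$$q(x)+|u|^2+\nabla\mathcal V(x)^T\big(F(x)+g(x)u\big)=|u-\kappa(x)|^2,\qquad\forall x\in\Omega,\ \forall u. \tag{4}$$

**Remark 1.** The function $\mathcal V$ is used only in the analysis. If $\Omega$ is compact, the bounds are needed only near $\Omega$, since the data can be modified elsewhere. For smooth data with a stabilizable linearization and $\nabla^2q(0)>0$, such a $\mathcal V$ always exists in a neighborhood of the origin [11].

Let $\mathcal B_r:=\{x:\mathcal V(x)\le r\}$. Fix $0<r<\bar r$ with $\mathcal B_{\bar r}\subset\Omega$, and fix $a>0$ with $q\ge a\mathcal V$. Taylor's formula and (4) give a constant $C_0$ such that, for $x\in\Omega$ and all $u$,

$$U(x,u)+\mathcal V(f(x,u))-\mathcal V(x)=\Delta|u-\kappa(x)|^2+\rho(x,u),\qquad|\rho|\le C_0\Delta\,U. \tag{5}$$

## III. Approximate Value Iteration

With $TV(x):=\min_u\big(U(x,u)+V(f(x,u))\big)$, the critics satisfy

$$\hat V^{j+1}(x)=T\hat V^j(x)+\epsilon^j(x),\qquad|\epsilon^j(x)|\le cU(x,0),\qquad\forall x\in\Omega. \tag{6}$$

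Let $h^j(x)$ be any minimizer in $T\hat V^j(x)$. The system is operated with the actor $\hat h^i=h^i+\mu$ for some finite $i$.

**Assumption 2.** The critics are nonnegative on $\mathbb R^n$, the minima in (6) are attained, and $\hat V^0\le M\mathcal V$ on $\mathcal B_{\bar r}$ for a fixed $M$. Also, $\hat V^j\ge\bar r$ outside $\Omega$ for $i/2\le j\le i+1$.

This covers the initialization $0\le\hat V^0\le U(\cdot,0)$ of [1]. The last requirement says that the relevant sublevel sets of the later critics lie where (6) is valid. It is void if $\Omega=\mathbb R^n$, and otherwise it can be enforced by a penalty outside $\Omega$.

**Assumption 3.** One of the following holds.

(a) *Lipschitz critics.* For a fixed $\Lambda$ and all $i-1/\Delta\le j\le i$,
$$|\hat V^j(x)-\hat V^j(y)|\le\Lambda(|x|+|y|)|x-y|,\qquad\forall x,y\in\mathcal B_{\bar r}.$$
In this case, set $\nu:=1$.

(b) *Normal form.* On $\mathcal B_{\bar r}$ one has $F(x)=Ax+B\phi(x)$ and $g(x)=BG(x)$, where $\phi$ and $G$ are Lipschitz, $G(x)$ is invertible, and $A^\nu B=0$ for an integer $\nu\ge1$.

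Case (a) puts no further condition on the system and does not require the gradient of the error to be small. Case (b) allows discontinuous critics. It includes fully actuated mechanical systems, with $\nu=2$. It also includes all linear systems, since a feedback that makes the controllable part nilpotent can be absorbed in $\phi$.

## IV. Theoretical Analyses

Assumptions 1–3 are in force throughout Subsections A–C. The letter $C$ denotes constants that depend only on the fixed data above. They do not depend on $\Delta$, $c$, $i$, the state, the errors, or the choice of minimizers. Define

$$\sigma:=c+\Delta+e^{-ai\Delta/3}.$$

It is assumed that $\sigma\le\sigma_0$, where $\sigma_0>0$ is a sufficiently small constant of the same kind.

### A. Boundedness Analysis

The first lemma is a regional form of the bounds in [1] and [8]. Let $Z:=\min(\mathcal V,\bar r)$.

**Lemma 1.** For $i-1/\Delta\le j\le i+1$, one has $\hat V^j\le(1+C\sigma)\mathcal V$ on $\mathcal B_{\bar r}$ and $\hat V^j\ge(1-C\sigma)Z$ on $\mathbb R^n$.

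*Proof:* For $u=\kappa(x)$, (5) gives
$$\mathcal V(f)\le\mathcal V-(1-C_0\Delta)U\le(1-a\Delta/2)\mathcal V.$$
This control keeps the state in $\mathcal B_{\bar r}$. Using it in (6) shows by induction that, on this set,
$$\hat V^j\le\Big(\frac{1+c}{1-C_0\Delta}+M(1-a\Delta/2)^j\Big)\mathcal V.$$

For the lower bound, let
$$j_0:=\lceil i/2\rceil,\qquad\alpha:=\frac{1-c}{1+C_0\Delta},\qquad\alpha_j:=\alpha\big(1-(1-a\Delta)^{j-j_0}\big).$$
The claim is that $\hat V^j\ge\alpha_jZ$ for $j_0\le j\le i+1$. Assumption 2 gives this for $j=j_0$, and for all these $j$ outside $\Omega$. In $\Omega$, (5) implies $Z(x)\le(1+C_0\Delta)U+Z(f)$. The claim for $j$ therefore yields
$$\hat V^{j+1}(x)\ge\min_u\big((1-c)U+\alpha_jZ(f)\big)\ge\alpha_jZ(x)+(\alpha-\alpha_j)a\Delta Z(x)=\alpha_{j+1}Z(x).$$

Finally, a small $\sigma_0$ forces $i\Delta\ge12$. Both geometric factors are then at most $\sigma$ for $j\ge i-1/\Delta$. ∎

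### B. Control Error Analysis

Lemma 1 alone bounds $|h^i(x)-\kappa(x)|$ only by $C\sqrt{\sigma/\Delta}\,|x|$. A much better bound follows by examining the last iterations together. Set

$$s:=\sqrt\sigma,\qquad K:=\lfloor s/\Delta\rfloor,\qquad W_k:=\hat V^{i+1-k},\qquad e_k:=\epsilon^{i-k}.$$

Then $K>\nu$ and $s/2\le K\Delta\le s$. For $x\in\mathcal B_r$, define the *plan* by

$$x_0=x,\qquad u_k=h^{i-k}(x_k),\qquad x_{k+1}=f(x_k,u_k).$$

This auxiliary trajectory, which also appears in [2], has first control $u_0=h^i(x)$.

**Lemma 2.** For $0\le k\le K$, one has $x_k\in\mathcal B_{\bar r}$ and $|x_k-x|\le Cs|x|$. Moreover,

$$\Delta\sum_{k<K}|u_k-\kappa(x)|^2\le C\sigma|x|^2. \tag{7}$$

*Proof:* As long as $x_k\in\Omega$,

$$W_k(x_k)=U(x_k,u_k)+e_k(x_k)+W_{k+1}(x_{k+1}). \tag{8}$$

Thus $W_k(x_k)$ is nonincreasing, and Lemma 1 gives $Z(x_{k+1})\le(1+C\sigma)\mathcal V(x)<\bar r$. By induction, the plan stays in $\mathcal B_{\bar r}$ and $|x_k|\le C|x|$. Also, (8) gives $\sum_{k<K}U(x_k,u_k)\le C|x|^2$.

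Summing (5) and (8) leads to
$$\Delta\sum_{k<K}|u_k-\kappa(x_k)|^2=(W_0-\mathcal V)(x)+(\mathcal V-W_K)(x_K)-\sum_{k<K}\big(e_k(x_k)+\rho(x_k,u_k)\big)\le C\sigma|x|^2.$$
The Cauchy–Schwarz inequality gives $\Delta\sum_{k<K}|u_k|\le Cs|x|$, so $|x_k-x|\le Cs|x|$ by (3). Since $\kappa$ is Lipschitz on $\mathcal B_{\bar r}$, (7) follows. ∎

For a sequence $w$, write $\|w\|_k^2:=\frac1k\sum_{j<k}|w_j|^2$. Let $\Pi_kw$ be its least-squares fit on $\{0,\dots,k-1\}$ by a polynomial in $j$ of degree less than $\nu$. For the controls of the plan, define

$$D_k:=\|u-\Pi_ku\|_k.$$

The next lemma is the key step. Replacing the first $k$ controls by their fit saves $k\Delta D_k^2$ in control cost and leads to almost the same state. Only the errors of the last $k$ iterations can offset this saving, and they contribute at most about $2ck\Delta q(x)$.

**Lemma 3.** For $\nu\le k\le K$,
$$D_k\le\sqrt{2cq(x)}+C|x|\big(\sigma+\sqrt{sk\Delta}\big).$$

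*Proof:* See the appendix.

The first control is recovered from these residuals through the following basis.

**Lemma 4.** There are orthonormal scalar sequences $\psi^l$, $l\ge\nu$, with $\psi^l$ supported in $\{0,\dots,l\}$, such that $\psi^\nu,\dots,\psi^{k-1}$ span the orthogonal complement of the polynomials of degree less than $\nu$ on $\{0,\dots,k-1\}$. Their first entries satisfy
$$\frac\nu l\Big(1-\frac Cl\Big)\le\psi^l_0,\qquad 0<\psi^l_0\le\frac\nu l.$$

*Proof:* See the appendix.

**Theorem 1.** For every $x\in\mathcal B_r$,

$$|h^i(x)-\kappa(x)|\le\Big(\nu\sqrt{2c}\,L+C\big(\sigma^{1/4}+\sqrt{\sigma L}+\sigma L\big)\Big)\sqrt{q(x)}. \tag{9}$$

*Proof:* Let $z_l:=\sum_j\psi^l_ju_j\in\mathbb R^m$. By Lemma 4,
$$kD_k^2=\sum_{l=\nu}^{k-1}|z_l|^2,\qquad u_0-(\Pi_Ku)_0=\sum_{l=\nu}^{K-1}\psi^l_0z_l.$$
Summation by parts gives
$$\sum_{l=\nu}^{K-1}\frac{|z_l|^2}{l+1}=D_K^2+\sum_{l=\nu}^{K-1}\frac{D_l^2}{l+1}.$$

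For small $\sigma_0$ one has $\ln K+3\le L$. The weights on the right therefore sum to at most $L$. If each weight is multiplied by the corresponding time $l\Delta$ or $K\Delta$, their sum is at most $2s$. Lemma 3 and Minkowski's inequality yield
$$\Big(\sum_{l=\nu}^{K-1}\frac{|z_l|^2}{l+1}\Big)^{1/2}\le\sqrt L\big(\sqrt{2cq(x)}+C\sigma|x|\big)+Cs|x|.$$
Also, $\sum_{l=\nu}^{K-1}(l+1)(\psi_0^l)^2\le\nu^2(\ln K+3)\le\nu^2L$. By the Cauchy–Schwarz inequality,

$$|u_0-(\Pi_Ku)_0|\le\nu L\sqrt{2cq(x)}+C\big(\sigma L+\sqrt{\sigma L}\big)|x|. \tag{10}$$

Every polynomial $p$ of degree less than $\nu$ satisfies $|p_0|\le C\|p\|_K$. Indeed, the Gram matrices of the monomials in $j/K$ are positive definite and converge to the Hilbert matrix. Since $\Pi_K$ preserves constants, (7) gives
$$|(\Pi_Ku)_0-\kappa(x)|\le C\|u-\kappa(x)\|_K\le C\sigma^{1/4}|x|.$$
Adding this to (10) and using $|x|\le C\sqrt{q(x)}$ proves (9). ∎

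### C. Stability Analysis

The main result follows.

**Theorem 2.** Let Assumptions 1–3 hold, and fix $\bar\theta<1$. There are $\Delta_0>0$ and $C$ with the following property. Suppose that $\Delta\le\Delta_0$, that $i\ge6\ln L/(a\Delta)$, that $|\mu(x)|\le b\sqrt{q(x)}$ on $\mathcal B_r$, and that

$$\theta:=\nu\sqrt{2c}\,\ln(1/\Delta)+b\le\bar\theta. \tag{11}$$

Then $\beta:=1-\theta^2-CL^{-1/2}$ is positive, and $\mathcal B_r$ is invariant under $\hat h^i$. Every closed-loop trajectory with $x_0\in\mathcal B_r$ satisfies

$$\mathcal V(x_k)\le(1-a\beta\Delta)^k\,\mathcal V(x_0),\qquad V_{\hat h^i}(x_0)\le\frac{1+C_0\Delta}{\beta}\,V^*(x_0). \tag{12}$$

In particular, the origin is exponentially stable and $\mathcal B_r$ lies in its ROA.

*Proof:* For small $\Delta$, each of the three terms of $\sigma$ is at most $L^{-2}$. Theorem 1 applies and gives
$$|\hat h^i(x)-\kappa(x)|\le(\theta+CL^{-1/2})\sqrt{q(x)},\qquad x\in\mathcal B_r.$$
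Substituting in (5) and using $\Delta q\le U$ leads to

$$\mathcal V\big(f(x,\hat h^i(x))\big)\le\mathcal V(x)-\beta\,U\big(x,\hat h^i(x)\big). \tag{13}$$

Here $\beta>0$ if $\Delta_0$ is small. Since $U\ge a\Delta\mathcal V$, invariance and the decay estimate follow. Summing (13) gives $V_{\hat h^i}\le\mathcal V/\beta$.

Any trajectory in $\Omega$ with finite cost converges to the origin. Summing (5) along it shows that $\mathcal V\le(1+C_0\Delta)V^*$, which completes (12). ∎

Theorem 2 needs no convergence test, and it allows $\mu(x)=O(|x|)$. The system enters (11) only through $\nu$. By Lemma 1, $\mathcal B_r$ contains $\{x:\hat V^i(x)\le(1-CL^{-2})r\}$, so the ROA can be expressed through the trained critic as in [1]. If $c=o(L^{-2})$ and $b\to0$, the ratio of the closed-loop cost to the optimal cost tends to one.

### D. Sharpness Analysis

**Theorem 3.** Fix $\nu\ge1$, $b\in[0,1)$, and $\theta>1$. Consider the chain of $\nu$ integrators with $q(x)=|x|^2$ and $\Omega=\mathbb R^\nu$, which satisfies Assumptions 1 and 3(b). Define $c$ by $\nu\sqrt{2c}\,L+b=\theta$.

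For all small $\Delta$, all $i\ge2L/\Delta$, and all $r>0$, there are a run of (6) from $\hat V^0=0$ satisfying Assumption 2 and an actor error with $|\mu|\le b\sqrt q$, such that some closed-loop trajectory from $\mathcal B_r$ does not converge to the origin.

For $\nu=1$, the critics can be chosen smooth and to satisfy Assumption 3(a), with $\Lambda$ independent of $\Delta$.

*Proof:* See the appendix.

By Theorems 2 and 3, the critical error level over either class in Assumption 3 is

$$c=\frac{(1-b)^2}{2\nu^2\ln^2(1/\Delta)},$$

to leading order as $\Delta\to0$.

## V. Examples

### A. Orbital Maneuver Problem

The model in [1] has the form (3), smooth data near the origin, and a controllable linearization. Assumption 1 therefore holds near the origin, and Assumption 3(b) holds with $\nu=2$. With an exact actor, the guaranteed level is asymptotically $1/(8L^2)$ for arbitrary critics and $1/(2L^2)$ for Lipschitz critics. These statements concern small $\Delta$. They do not certify the particular values $\Delta=0.01$ and $c=0.15$ reported in [1].

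### B. A Run That Fails the Convergence Test

Take $F(x)=-x$, $g=0$, and $q=x^2$ on $\Omega=\mathbb R$. This mode can be appended to any other system as a decoupled state. Let $c=L^{-3}$, $p_0=0$, $p_{j+1}=\Delta+(1-\Delta)^2p_j$, and

$$\hat V^j(x)=p_jx^2\Big(1+c\cos\Big(\frac4c\ln\big((1-\Delta)^j|x|\big)\Big)\Big),\qquad\hat V^j(0)=0.$$

Substitution shows that (6) holds. Also $|\nabla\hat V^j|\le8|x|$, so Theorem 2 applies. However,

$$\lim_{j\to\infty}\sup_{x\ne0}\frac{|\hat V^{j+1}(x)-\hat V^j(x)|}{U(x,0)}=\frac{2c\,\big|\sin\big(\frac2c\ln(1-\Delta)\big)\big|}{\Delta(2-\Delta)},$$

which tends to $2$ as $\Delta\to0$. Hence (1) fails at every late iteration, even with an exact actor.

### C. A System That Is Not Affine in the Control

This example shows that the affine structure cannot be dropped. Let $x=(y,z)$ and $v:=u+y$. Consider the Euler discretization of
$$\dot y=u,\qquad\dot z=-z+v^2,\qquad q=y^2+z^2/10.$$
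The set $\Omega=\{z\ge-5\}$ is invariant under all inputs. The function $\mathcal V=y^2+z^2/20$ solves the HJB equation there, and

$$U+\mathcal V(f)-\mathcal V=\Delta(1+z/10)v^2+\Delta^2\big(u^2+(v^2-z)^2/20\big). \tag{14}$$

Thus $0\le T\mathcal V-\mathcal V\le\Delta U(\cdot,0)$. The iteration $\hat V^{j+1}=\min(T\hat V^j,\mathcal V)$, started from zero, satisfies (6) with $c=\Delta$. With $d:=1-\Delta$, the induction in Lemma 1 gives $\hat V^j\ge(1-d^j)\mathcal V$ on $\Omega$. Once $d^j\le\Delta^2$, the next critic can be taken equal to $\mathcal V$ and kept there for any number of iterations.

Now define
$$\varphi_k(z):=\min\{(d^{-k}z-1)_+,\ \Delta/d\},\qquad\beta_k:=1.1\,(1-2k\Delta)_+,\qquad W_k:=\mathcal V-\beta_k\varphi_k.$$
For small $\Delta$, all $k\ge0$, and $z\ge-5$,

$$\beta_{k+1}\big(\varphi_{k+1}(dz+\Delta v^2)-\varphi_k(z)\big)\le\Delta(1+z/10)v^2. \tag{15}$$

To verify this, assume $\beta_{k+1}>0$ and note that $\varphi_{k+1}(dz)=\varphi_k(z)$. If $z\ge d^k-10\Delta$, then
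$$\beta_{k+1}d^{-k-1}\le1.1\big(1-(k+1)\Delta\big)\le1+z/10,$$
which gives (15). Otherwise, the left side is at most $1.1\Delta/d$ and vanishes unless $v^2\ge10d$. In that case the right side is at least $5d\Delta$.

By (14), (15), and the choice $v=0$,
$$0\le TW_{k+1}-(\mathcal V-\beta_{k+1}\varphi_k)\le\Delta^2q.$$
The term $(\beta_k-\beta_{k+1})\varphi_k$ is $O(\Delta^2)$ and vanishes for $z<1/2$. Since $W_k=\mathcal V$ for large $k$, the run can therefore end with the critics $\dots,W_2,W_1$, with $c=O(\Delta)$. These critics satisfy Assumption 3(a) uniformly in $\Delta$.

The point $\bar x=(1,1)$ lies in the interior of $\mathcal B_{5/4}\subset\Omega$, and $f(\bar x,0)=\bar x$. One has $TW_1(\bar x)\ge\mathcal V(\bar x)$, while $u=0$ gives the value $\mathcal V(\bar x)+1.1\Delta^2/d$. Subtract $(2\Delta^2-\Lambda'|x-\bar x|)_+$ from the last critic $W_1$, where $\Lambda'$ exceeds its Lipschitz constant near $\bar x$. This preserves $c=O(\Delta)$ and a uniform Lipschitz bound, and it makes $u=0$ the unique minimizer at $\bar x$. Hence $\bar x$ is a nonzero closed-loop equilibrium.

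## VI. Conclusions

For sampled control-affine systems, unmodified AVI was shown to tolerate relative errors of order $1/\ln^2(1/\Delta)$ without a convergence test. The leading constant and its trade-off with the actor error are exact. The result needs a value function with a Lipschitz gradient in the region considered, and $\Delta_0$ was not evaluated numerically. For systems outside this setting, the a posteriori test of [1] remains available.

## Appendix

*Proof of Lemma 3:* Put
$$t:=k\Delta\le s,\qquad p:=\Pi_ku,\qquad\eta:=u-p,\qquad\ell:=t+s\sqrt t\le2\sqrt{st}.$$
By orthogonality, $\|u\|_k^2=\|p\|_k^2+D_k^2$. From (3), (7), and the boundedness of $\mathcal B_r$,

$$\|u\|_k\le C|x|\ell/t,\qquad tD_k\le Cs|x|,\qquad t(1+\|p\|_k)\le C\ell,\qquad\max_{j\le k}|x_j-x|\le C\ell. \tag{16}$$

A trajectory $y_{j+1}=f(y_j,w_j)$ with $y_0=x$ will be constructed such that

$$\max_{j\le k}|y_j-x_j|\le CtD_k, \tag{17}$$

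$$\|w\|_k^2\le\|p\|_k^2+C|x|(t+\sigma)D_k, \tag{18}$$

$$W_k(y_k)-W_k(x_k)\le C|x|\ell\,tD_k. \tag{19}$$

Note that (16), (17), and Lemma 2 imply $|y_j-x|\le Cs|x|$. Hence $y_j\in\mathcal B_{\bar r}$, and both $q(x_j)$ and $q(y_j)$ are at most $(1+Cs)q(x)$.

*Case (a).* Here $p$ is constant and $\sum_{j<k}\eta_j=0$. Take $w_j=p$. The difference $\xi_j:=x_j-y_j$ satisfies
$$\xi_{j+1}=\xi_j+\Delta\big(F(x_j)-F(y_j)+(g(x_j)-g(y_j))p+g(x_j)\eta_j\big).$$
Gronwall's inequality and (16) give (17), and (18) is immediate.

When the recursion is summed over $j<k$, the term $g(x_j)\eta_j$ can be replaced by $(g(x_j)-g(x))\eta_j$. Therefore
$$|\xi_k|\le Ct(1+|p|)\,tD_k+C\ell\,tD_k\le C\ell\,tD_k.$$
Assumption 3(a) now gives (19).

*Case (b).* Define
$$\xi_0=0,\qquad\xi_{j+1}=(I+\Delta A)\xi_j+\Delta BG(x)\eta_j,\qquad y_j:=x_j-\xi_j.$$
Then (17) holds. Since $A^\nu B=0$, the matrix $(I+\Delta A)^{k-1-j}B$ is a polynomial in $j$ of degree less than $\nu$. The sequence $\eta$ is orthogonal to such polynomials, so $\xi_k=0$ and (19) holds.

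Substitution in (3) shows that $y$ is generated by the controls
$$w_j:=p_j+G(y_j)^{-1}\big(\phi(x_j)-\phi(y_j)+(G(x_j)-G(y_j))p_j+(G(x_j)-G(x))\eta_j\big).$$
By (16) and (17), $\|w-p\|_k\le C\ell D_k$. Both $\|p\|_k$ and $D_k$ are at most $C|x|\ell/t$. Consequently,
$$\|w\|_k^2-\|p\|_k^2\le C|x|(\ell^2/t)D_k.$$
As $\ell^2/t\le2(t+\sigma)$, (18) follows.

*Comparison.* In both cases, (6) gives
$$W_0(x)\le\sum_{j<k}\big(U(y_j,w_j)+e_j(y_j)\big)+W_k(y_k).$$
Along the plan, the same relation holds with equality by (8). Subtract the two relations and divide by $t$. Using (17)–(19), the error bound in (6), and $|q(y_j)-q(x_j)|\le C|x|tD_k$, one obtains
$$D_k^2\le2c(1+Cs)q(x)+C|x|(\sigma+\ell)D_k.$$
Hence $D_k\le\sqrt{2c(1+Cs)q(x)}+C|x|(\sigma+\ell)$. The lemma follows from $s\sqrt c\le\sigma$ and $\ell\le2\sqrt{st}$. ∎

*Proof of Lemma 4:* For $l\ge\nu$, let
$$Y(j):=\prod_{e=1}^{\nu}(j+e)\prod_{e=1}^{\nu-1}(l-e-j).$$
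Let $\tilde Y$ equal $Y$ on $\{0,\dots,l-\nu\}$ and vanish at all other integers. Because of the zeros of $Y$, the two agree on $\{-\nu,\dots,l-1\}$.

Let $\zeta^l$ be the $\nu$th backward difference of $\tilde Y$. It is supported in $\{0,\dots,l\}$. By summation by parts, it is orthogonal to all polynomials of degree less than $\nu$. On $\{0,\dots,l-1\}$ it is itself such a polynomial, since $Y$ has degree $2\nu-1$. Hence the sequences $\zeta^l$ are mutually orthogonal. Let $\psi^l$ be $\zeta^l$ normalized. The spanning property follows by counting dimensions.

The end values are
$$\zeta^l_0=Y(0)=\frac{\nu!\,(l-1)!}{(l-\nu)!},\qquad|\zeta^l_l|=Y(l-\nu)=\frac{(\nu-1)!\,l!}{(l-\nu)!}.$$
Thus $\psi^l_0=(\nu/l)|\psi^l_l|\in(0,\nu/l]$. For $j<l$, bounding the $\nu$th derivative of $Y$ gives $|\zeta^l_j|\le Cl^{\nu-1}$, whereas $|\zeta^l_l|\ge l^\nu/C$. It follows that $|\psi^l_l|\ge1-C/l$. ∎

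*Proof of Theorem 3:* Write the chain as $\dot x=Ax+Bu$. Here $\mathcal V(x)=x^TPx$, where $P>0$ solves the Riccati equation. The scaling $V(x)\mapsto\lambda^2V(x/\lambda)$ maps runs to runs and preserves $c$, $b$, and the global form of the bound in Assumption 3(a). It is therefore enough to find one nonconvergent trajectory.

The first unit vector is annihilated by $A$, so (4) gives $\kappa^2=1$ there. Let $\bar x$ be this vector, with its sign chosen so that $\kappa(\bar x)=-1$. In this proof $K:=\lfloor1/(L\Delta)\rfloor$, and $o(\cdot)$ refers to $\Delta\to0$, uniformly in $i$.

*Step 1: A reference run.* Take $\epsilon^j=cU(\cdot,0)$ for all $j$. The critics are quadratic forms $x^TP_jx$, and
$$h^j(x)=-(1+\Delta B^TP_jB)^{-1}B^TP_j(I+\Delta A)x.$$
By Lemma 1, $P_j=P+o(1)$ for $i-K\le j\le i$. The plan $(x^\circ_k,u^\circ_k)$ from $\bar x$ thus satisfies $u^\circ_0=-1+o(1)$ and $x^\circ_k=\bar x+o(1)$ for $k\le K$.

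*Step 2: A detour.* Set $\varepsilon:=c$ if $\nu=1$, and $\varepsilon:=0$ otherwise. Define
$$v:=z\sum_{l=\nu}^{K-1}\psi^l,\qquad\text{with $z$ chosen so that }u^\circ_0+v_0=-b+2\varepsilon.$$
By Lemma 4, $\sum_{l=\nu}^{K-1}\psi_0^l=\nu L(1+o(1))$. Hence

$$(|z|+\varepsilon)^2=2c\,(\omega+o(1)),\qquad\omega:=\Big(\frac{1-b}{\theta-b}\Big)^2<1. \tag{20}$$

Let $\xi_k(w)$ be the state reached from zero under the controls $w$. The entries of $(I+\Delta A)^{k-1-j}B$ are $\Delta^e\binom{k-1-j}{e}$ for $0\le e<\nu$, and they span the polynomials of degree less than $\nu$. Therefore

$$\xi_k(w)=0\iff\Pi_kw=0. \tag{21}$$

In particular, $\xi_k(v)=0$ for $k\ge K$. For $k\le K$, one has $|\xi_k(v)|\le C\Delta K|z|$, so $|\xi_k(v)|^2=o(c)$. Put $x_k:=x^\circ_k+\xi_k(v)$. Then $|x_k|=1+o(1)$ for $k\le K$.

*Step 3: Errors that reward the detour.* For $\nu\ge2$, let $\chi$ be the indicator function of $\{0\}$. For $\nu=1$, let $\chi(y)=\chi_0(y/(c\Delta))$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, support in $[-1,1]$, and $\chi_0(0)=1$. Change the reference errors to
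$$\epsilon^{i-k}(y):=cU(y,0)\big(1-2\chi(y-x_k)\big),\qquad1\le k\le K.$$
These errors satisfy (6) and are lower semicontinuous. The critics are therefore nonnegative and lower semicontinuous, and all minima are attained.

The reference cost is quadratic in the controls and is minimized by $u^\circ$. By dynamic programming, any choice of $h^i(\bar x)$ equals $u^\circ_0+w_0$ for a minimizer $w$ of
$$\mathcal J(w):=\sum_{k=0}^i\big(w_k^2+(1+c)|\xi_k(w)|^2\big)-2c\sum_{k=1}^K|y_k|^2\chi(y_k-x_k),$$
where $y_k:=x^\circ_k+\xi_k(w)$. By (20), $\mathcal J(v)\le2cK(\omega-1+o(1))<0$. Hence, for any minimizer $w$, there is a first $k\in\{1,\dots,K\}$ with $\chi(y_k-x_k)>0$.

Suppose $k\ge2$. Let $w'$ equal $v$ before time $k$ and $w$ from time $k$ on. Then adjust $w'_{k-1}$ by at most $\varepsilon$ so that $\xi_k(w')=\xi_k(w)$. By (21), $\Pi_kw'=\Pi_kw$. Since $k\|v-\Pi_kv\|_k^2=(k-\nu)_+z^2$,
$$\sum_{j<k}\big((w'_j)^2-w_j^2\big)\le k\|w'-\Pi_kw'\|_k^2\le(k-1)(|z|+\varepsilon)^2.$$
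At times $1,\dots,k-1$, the sequence $w'$ collects the full reward and $w$ collects none. From time $k$ on, their trajectories coincide. Therefore
$$\mathcal J(w')-\mathcal J(w)\le2c(k-1)\big(\omega-1+o(1)\big)<0,$$
which is a contradiction. Thus $k=1$, and $|w_0-v_0|\le\varepsilon$.

*Step 4: Loss of convergence.* Take $\mu(x):=b\,\bar x^Tx$. For $\nu\ge2$, Step 3 gives $\hat h^i(\bar x)=0$, so $\bar x$ is a closed-loop equilibrium.

For $\nu=1$, one has $\bar x=1$ and $\hat h^i(1)\ge c>0$. The successor $y'=y+\Delta h^i(y)$ minimizes $(y'-y)^2/\Delta+\hat V^i(y')$. Adding the optimality inequalities at two points gives $(y_2-y_1)(y_2'-y_1')\ge0$. The closed-loop map $y\mapsto y'+\Delta by$ is thus nondecreasing, and $[1,\infty)$ is invariant.

*Step 5: Regularity for $\nu=1$.* Theorem 1 in case (b), together with scaling, gives $|h^j(y)|\le C|y|$ for all $y$ and all $j\ge L/\Delta$. Earlier critics are those of the reference run.

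The function $T\hat V^j$ is the sum of a quadratic and a finite concave function, so it is locally Lipschitz. Its derivative equals $2\Delta y-2h^j(y)$ almost everywhere. The derivatives of the errors are also bounded by $C|y|$. This proves Assumption 3(a) on all of $\mathbb R$, with $\Lambda$ independent of $\Delta$.

By induction, each critic is quadratic near zero. Averaging $\hat V^j(\lambda y)$ over $\lambda$, with a smooth density concentrated near $1$, therefore gives a smooth critic with the same type of Lipschitz bound. All minimizers obey $(y'-y)^2/\Delta\le\hat V^j(y)\le Cy^2$, before and after averaging. Hence the critics and their images under $T$ change by arbitrarily small multiples of $y^2$.

The strict inequality $h^i(1)>-b$ holds for every minimizer, so by compactness it persists under a sufficiently small change. Carrying out Steps 1–4 with a slightly smaller $\theta>1$ leaves room for this change in (6). ∎
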